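\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\xo}{\bar{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Lower Bound of $0.494\,n$ Observations for Variational Coherence\\
of Symmetric Monotone Penalties in Gaussian Binary Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence results of Jastrz\k{e}bski and Pytlak for mirror descent with an exact penalty assume that the penalized problem is variationally coherent. This paper determines, within narrow limits, how far that assumption reaches in their main application, the regression of a vector $\xo\in\{-1,1\}^n$ from $m\sim\delta n$ Gaussian observations. For $\delta\le0.494$, with high probability, no penalty that is invariant under permutations and nonincreasing in each $|x_i|$ on $[-1,1]^n$ makes the problem coherent at $\xo$. The loss, the penalty and the penalty parameter may all depend on the data. Approximate message passing succeeds on noiseless data above $\delta\approx0.4795$, so coherence with such penalties stops strictly before efficient recovery does. The bound is tight to within one percent: on the cube, for small noise, the $\ell_1$ norm of the residuals $x_i^2-1$ gives a coherent problem for $\delta\ge0.4989$, though not for $\delta\le0.4985$. The $\ell_\beta$ norm passes the threshold $1/2$ of convex penalties if and only if $\beta\le2$. Where we prove coherence, it survives Gaussian noise of order $n^{1/\beta-1}$ for $\beta>1$, of order $(\log n)^{-1/2}$ for $\beta=1$, and of no larger order.
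\end{abstract}

\section{Introduction}

Many estimation problems have a convex loss and non-convex constraints. An exact penalty moves the constraints into the objective, and a first-order method can then be applied. Jastrz\k{e}bski and Pytlak \cite{JP} study stochastic mirror descent in this setting. Their global convergence results assume that the penalized problem is variationally coherent, a condition from \cite{Zhou} which they extend to Clarke's generalized derivatives. Their largest experiment is least squares regression under the constraints $x_i^2=1$, penalized by the Euclidean norm of the residuals. It recovers the true vector in every reported instance, with at least $1.6$ observations per unknown. Whether this problem is coherent is not examined there.

We ask how many observations coherence requires, and how much a better penalty could save. Let $\delta$ be the number of Gaussian observations per unknown. Two values serve as benchmarks for noiseless data. Relaxing the constraints to the cube recovers the true vector for $\delta>1/2$ and fails for $\delta<1/2$ (\cite{DT}, \cite{MR}). No convex penalty that treats all binary vectors equally does better. Approximate message passing (AMP) attains vanishing error above $\delta\approx0.4795$. This is the reciprocal of the ratio $2.0855$ computed in \cite[Theorem 3 and Table I]{Jeon} for QPSK symbols, which are pairs of real binary symbols; the underlying state evolution is proved in \cite{BM}.

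We show that the limit of coherence, over all symmetric monotone penalties, lies strictly between these two benchmarks. The table lists the results, which hold with high probability. The middle column holds for every noise vector and every convex domain containing the cube. The right column holds on the cube, for a suitable penalty parameter and small noise.

\begin{center}
\begin{tabular}{lcc}
\toprule
Penalty & Coherence is impossible & Coherence is attained\\
\midrule
best symmetric monotone penalty & $\delta\le0.494$ & $\delta\ge0.4989$\\
$\ell_1$ norm of the residuals & $\delta\le0.4985$ & $\delta\ge0.4989$\\
$\ell_\beta$ norm, $1<\beta\le2$ & $\delta\le0.494$ & $\delta\ge\delta_0$, for some $\delta_0<1/2$\\
$\ell_\beta$ norm, $2<\beta\le\infty$ & $\delta<1/2$ & $\delta>1/2$\\
\bottomrule
\end{tabular}
\end{center}

The main result is the lower bound in the first row (Theorem~\ref{thm:main}). It cannot be obtained by studying global minimizers: without noise, a single observation almost surely makes the true vector the only global minimizer for each of the $\ell_\beta$ penalties. Instead we construct one point that defeats all penalties at once. It fits the data as well as the true vector does, and a short step from it toward the true vector decreases none of its sorted constraint violations. We also find the order of the noise that coherence tolerates (Theorem~\ref{thm:noise}). The adaptive rules of \cite{JP} need $\beta>1$, and every such norm loses a power of $n$ against $\beta=1$.

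The closest earlier lower bound we know is that of Celentano and Montanari \cite{CM}, who separate convex penalties from AMP. Theorem~\ref{thm:main} gives a separation for a non-convex class which, in this problem, outperforms the convex one. Concave penalties for binary constraints are classical (\cite{Ragh}; see also \cite{Liu}). Norm maximization over a random convex set has been analyzed by Gaussian comparison for phase retrieval, given a good initial guess (\cite{DTL}), and for binary detection (\cite{Stojnic}). Our upper bounds use the same tool. Locating the empirical distribution of the solution of a random convex program is a technique of \cite{TXH} and \cite{MM}. We need closeness on all intervals, including those that separate the atoms from nearby values, and we obtain it by passing to a vertex of a linear program.

Throughout, $G$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$, and $g$ is a standard normal vector in $\R^n$. We write $t_+=\max(t,0)$ and $H_j(t)=\E(G-t)_+^j$. The standard basis is $b_1,\dots,b_n$, the vector of ones is $\one$, and $1/\beta+1/\beta^*=1$. Scalar functions and inequalities act on vectors coordinatewise. An event holds \emph{with high probability} if its probability tends to one as $n\to\infty$.

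\section{Problem Setup}

We impose the following assumptions.
\begin{description}
\item[(A1)] The matrix $A\in\R^{m\times n}$ has independent $N(0,1/m)$ entries, and $m/n\to\delta\in(0,\infty)$.
\item[(A2)] The vector $\xo\in\{-1,1\}^n$ is fixed, and $y=A\xo+e$. The noise $e\in\R^m$ is arbitrary unless stated otherwise.
\end{description}
The binary regression problem is to minimize $f(x)=\frac12\|Ax-y\|_2^2$ over $\X=[-1,1]^n$ subject to $h_i(x)=x_i^2-1=0$ for all $i$. For fixed $\beta\in[1,\infty]$, the penalty function of \cite{JP} is
\[
P^\beta_p(x)=f(x)+p\|h(x)\|_\beta,\qquad p\ge0.
\]
Changing the signs of columns does not change the law of $A$, so in proofs we take $\xo=\one$. We then write $x=\one-u$ with $u\in[0,2]^n$.

\subsection{Variational coherence and admissible penalties}

Let $P^\circ(x;d)$ denote Clarke's generalized directional derivative.

\begin{definition}[Coherence at a Point]
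A function $P$, Lipschitz near $\X$, is coherent at $\hat x\in\X$ if $P^\circ(x;\hat x-x)<0$ for all $x\in\X\setminus\{\hat x\}$.
\end{definition}

This is the variational coherence of \cite{JP} with solution set $\{\hat x\}$. Their definition makes $P$ nonincreasing along every segment leading to a minimizer, so the solution set is convex. If all minimizers are binary, it is therefore a single point. Coherence on a larger convex domain implies coherence on $\X$. A function coherent at $\hat x$ \emph{decreases strictly along every segment in $\X$ leading to $\hat x$}, because its restriction is Lipschitz with negative derivative almost everywhere.

\begin{definition}[Admissible Penalty]
A function $M:\X\to\R$ is admissible if it is invariant under permutations of the coordinates and $M(x')\ge M(x)$ whenever $|x'|\le|x|$.
\end{definition}

These are the symmetric monotone penalties of the title. No convexity, separability or smoothness is required. Examples are $\|h(x)\|_\beta$, $\sqrt n-\|x\|_2$, the sum of the binary entropies of the numbers $(1+x_i)/2$, and the Euclidean distance to $\{-1,1\}^n$.

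\subsection{The generalized derivative of the penalty function}

For $x=\one-u$ put $v_i=u_i(2-u_i)$ and $w_i=2u_i(1-u_i)$. Then $v=-h(x)$, and the derivative of $-h$ in the direction $\xo-x=u$ is $-w$. The chain rule for a convex function of a smooth map \cite[Theorem 2.3.10]{Clarke} gives
\begin{equation}\label{eq:der}
-(P_p^\beta)^\circ(x;\xo-x)=\|Au\|_2^2+\ip{A^Te}{u}+pS_\beta(u),\qquad
S_\beta(u)=\min_{q\in\partial\|\cdot\|_\beta(v)}\ip{q}{w}.
\end{equation}
Since $|w|\le2u$, we have $|S_\beta(u)|\le2\|u\|_\beta$. Moreover,
\begin{equation}\label{eq:S}
S_1(u)=2\big(\|u\|_1-\|u\|_2^2\big),\qquad
S_\beta(u)=\|v\|_\beta^{1-\beta}\sum_iv_i^{\beta-1}w_i\quad(1<\beta<\infty,\ v\ne0).
\end{equation}
The first formula uses the fact that $w_i\le0$ whenever $v_i=0$.

\subsection{Cones and the null space}

For $C\subset\R^n$, let $K$ be the closure of $\{sz: s\ge0,\ z\in C\}$. Its statistical dimension is
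\[
\sd(C)=\E\sup_{z\in K}\big(2\ip{g}{z}-\|z\|_2^2\big)=\E\Big(\sup_{z\in K,\ \|z\|_2=1}\ip{g}{z}\Big)_+^2.
\]
We use two published results, valid for deterministic $C$ and $t>0$.
\begin{description}
\item[(F1)] (Gordon \cite{Gordon}, with Gaussian concentration.) With probability at least $1-e^{-t^2/2}$, every $z\in K$ satisfies $\sqrt m\,\|Az\|_2\ge(\sqrt{m-1}-\sqrt{\sd(C)}-t)\|z\|_2$.
\item[(F2)] (\cite[Theorem I]{ALMT}.) If $K$ is convex and $m\le\sd(C)-t\sqrt n$, then $K\cap\ker A\ne\{0\}$ with probability at least $1-4e^{-t^2/8}$.
\end{description}
We always take $t$ to be a small multiple of $\sqrt n$, so the exceptional probabilities are exponentially small. The first supremum in the definition of $\sd$ lies in $[0,\|g\|_2^2]$. After division by $n$ it is thus uniformly integrable, and bounds that hold with high probability pass to $\sd(C)/n$ up to $o(1)$.

For example, $\sd(\R^n_+)=n/2$. For $\delta<1/2$, (F2) gives $x\in\X\setminus\{\xo\}$ with $Ax=A\xo$. A convex penalty that is constant on $\{-1,1\}^n$ is no larger at $x$ than at $\xo$. This is the convex threshold mentioned above.

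\section{The Lower Bound for Admissible Penalties}

We first need vectors in $\ker A$ whose coordinates have a prescribed distribution. For $\theta,T>0$ put
\[
L=T+\theta,\qquad Z=\min\{(G+\theta)_+,L\}.
\]

\begin{lemma}[Prescribed Distribution]\label{lem:law}
Let $\eps\in[0,1)$ and $\zeta\in[0,L]$ satisfy
\begin{equation}\label{eq:balance}
d:=(1-\eps)\,\P(0<Z<L)=(1-\eps)\,\E Z^2+\eps\zeta^2.
\end{equation}
Let $\mu$ be $1-\eps$ times the law of $Z$ plus a mass $\eps$ at $\zeta$. Assume {\bf (A1)} with $\delta<d$, and let $\eta>0$. Then, outside an event of exponentially small probability, there is $z\in\ker A\cap[0,L]^n$ such that
\[
\Big|\tfrac1n\#\{i:z_i\in I\}-\mu(I)\Big|\le\eta\quad\text{for every interval } I.
\]
\end{lemma}

The proof is given in Appendix~\ref{app:law}. To solve \eqref{eq:balance}, note that $\E[GZ]=\P(0<Z<L)$ by Gaussian integration by parts. Also $Z(Z-G)=\theta Z-L(G-T)_+$ and $\E Z=H_1(-\theta)-H_1(T)$. Hence
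\begin{equation}\label{eq:Delta}
\Delta_T(\theta):=\E Z^2-\P(0<Z<L)=\theta H_1(-\theta)-(T+2\theta)H_1(T).
\end{equation}
Here $H_1(T)=\varphi(T)-T(1-\Phi(T))$, and Taylor's formula gives
\begin{equation}\label{eq:taylor}
\varphi(0)+\theta/2\le H_1(-\theta)\le\varphi(0)(1+\theta^2/2)+\theta/2.
\end{equation}

\begin{theorem}[Lower Bound]\label{thm:main}
Assume {\bf (A1)}--{\bf (A2)} with $\delta\le0.494$. There is $c>0$ such that, for large $n$, the following holds with probability at least $1-e^{-cn}$. For every $\hat x\in\{-1,1\}^n$ that differs from $\xo$ in at most $cn$ coordinates, there are $x\in\X\setminus\{\hat x\}$ and a point $x'$ strictly between $x$ and $\hat x$ such that
\[
Ax=Ax'=A\hat x\qquad\text{and}\qquad M(x')\ge M(x)\quad\text{for every admissible }M.
\]
Consequently, no function of the form $\ell(Ax)+pM(x)$, with $p\ge0$ and $M$ admissible, is coherent at any such $\hat x$. This holds even if $\ell$, $M$ and $p$ depend on $A$ and $y$.
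\end{theorem}

\begin{proof}
We treat $\hat x=\one$ first.

\emph{Step 1: the parameters.} Take $T=2$ and put
\[
\kappa=L/2=1+\theta/2,\qquad\lambda=1.0001,\qquad\zeta=\lambda\kappa.
\]
We have $0.008490<H_1(2)<0.008491$. By \eqref{eq:Delta} and \eqref{eq:taylor},
\[
\Delta_2(0.04205)<0.017675-0.017694<0,\qquad\Delta_2(0.05)>0.0211-0.0179>0.
\]
Equation \eqref{eq:balance} reads $(1-\eps)\Delta_2(\theta)+\eps\lambda^2(1+\theta/2)^2=0$. For every sufficiently small $\eps>0$ it therefore has a root $\theta\in(0.04205,0.05)$. At such a root,
\[
\P(0<Z<L)=\Phi(2)-\Phi(-\theta)>0.477249+0.016770=0.494019.
\]
Fix $\eps>0$ so small that $d>0.494$, together with its root $\theta$. Since $\kappa(\kappa-\theta)=1-\theta^2/4$, every $s\in[1,\lambda]$ satisfies
\begin{equation}\label{eq:small}
\kappa s(\kappa s-\theta)\le1-\theta^2/4+\kappa^2(\lambda^2-1)<1-0.00044+0.00022<1.
\end{equation}

\emph{Step 2: a dilation increases the mass of every interval centered at $1$.} Let $V=(G+\theta)/\kappa$, $I_r=[1-r,1+r]$ and $J(s,r)=\P(V\in sI_r)$. Then
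\[
\partial_sJ(s,r)=\kappa(1+r)\,\varphi\big(\kappa s(1+r)-\theta\big)-\kappa(1-r)\,\varphi\big(\kappa s(1-r)-\theta\big).
\]
For $0<r<1$, the logarithm of the ratio of the two terms is
\[
\log\frac{1+r}{1-r}-2r\,\kappa s(\kappa s-\theta).
\]
By \eqref{eq:small} this is positive for $s\in[1,\lambda]$, because $\log\frac{1+r}{1-r}\ge2r$. For $r=1$ the second term of $\partial_sJ$ vanishes. Thus $J(\lambda,r)>J(1,r)$ for all $r\in(0,1]$.

Let $\tilde\mu$ be the image of $\mu$ under division by $\kappa$. It is $1-\eps$ times the law of $U=\min\{V_+,2\}$ plus a mass $\eps$ at $\lambda$. Fix $r\in[0,1)$. We have $U\in I_r$ if and only if $V\in I_r$. Also, $V\in\lambda I_r$ implies $U\in\lambda I_r$, because the left endpoint of $\lambda I_r$ lies in $(0,2)$. The point $\lambda$ always lies in $\lambda I_r$, and it lies in $I_r$ only if $r\ge\lambda-1$. Therefore
\[
\tilde\mu(\lambda I_r)-\tilde\mu(I_r)\ge
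\begin{cases}
\eps,&0\le r<\lambda-1,\\
(1-\eps)\big(J(\lambda,r)-J(1,r)\big),&\lambda-1\le r<1.
\end{cases}
\]
The second expression is continuous and positive on the compact interval $[\lambda-1,1]$. So the left side is at least some $c_0>0$ for all $r\in[0,1)$.

\emph{Step 3: the two points.} Apply Lemma~\ref{lem:law} with $\eta=c_0/3$, and put $u=z/\kappa\in\ker A\cap[0,2]^n$. Then
\[
\#\{i:u_i\in\lambda I_r\}>\#\{i:u_i\in I_r\}\qquad\text{for all }r\in[0,1).
\]
In particular $u\ne0$. Let $x=\one-u$ and $x'=\one-u/\lambda$. Both points lie in $\X$, and $Ax=Ax'=A\one$. The last inequality gives
\[
\#\{i:|x'_i|\le r\}\ge\#\{i:|x_i|\le r\}\qquad\text{for all }r\in[0,1],
\]
the case $r=1$ being trivial. Hence, for each $j$, the $j$th smallest coordinate of $|x'|$ is at most the $j$th smallest coordinate of $|x|$. It follows that $M(x')\ge M(x)$ for every admissible $M$.

\emph{Step 4: other vertices.} By sign symmetry, the same conclusion holds for each fixed vertex $\hat x$ with probability at least $1-e^{-c_1n}$, where $c_1>0$ does not depend on $\hat x$. For small $c\in(0,c_1/2)$, at most $e^{c_1n/2}$ vertices differ from $\xo$ in at most $cn$ coordinates. A union bound proves the first claim. The function $\ell(Ax)+pM(x)$ is then at least as large at $x'$ as at $x$, so it is not coherent at $\hat x$.
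\end{proof}

The proof uses only strict decrease along segments. It therefore also excludes star-convexity and quasar-convexity about a unique minimizer $\hat x$. The statement about nearby vertices covers noisy problems whose solution has a small fraction of wrong signs.

\section{The $\beta$-norm penalties}

We now turn to the functions $P_p^\beta$. They show that Theorem~\ref{thm:main} is nearly tight, and that the Euclidean norm is a borderline case.

\subsection{Sharper lower bounds}

\begin{theorem}[Lower Bounds for $\beta=1$ and $\beta>2$]\label{thm:beta}
Assume {\bf (A1)}--{\bf (A2)}. Suppose that $\beta=1$ and $\delta\le0.4985$, or that $2<\beta\le\infty$ and $\delta<1/2$. Then, with high probability, there are no $e$ and $p\ge0$ for which $P_p^\beta$ is coherent at $\xo$.
\end{theorem}

\begin{proof}
By \eqref{eq:der}, it suffices to find a nonzero $u\in\ker A\cap[0,2]^n$ with $S_\beta(u)<0$.

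\emph{The case $\beta=1$.} Take $T=2.45$ and $\eps=0$. We have $0.002337<H_1(T)<0.002338$, so
\[
\Delta_T(0.0142)<0.005767-0.005792<0,\qquad\Delta_T(0.015)>0.00609-0.00580>0.
\]
Thus \eqref{eq:balance} holds for some $\theta\in(0.0142,0.015)$, and
\[
\E Z^2=d=\Phi(2.45)-\Phi(-\theta)>0.492857+0.005664>0.4985.
\]
On the other hand, $L\,\E Z<2.465\cdot0.40416<0.997<2\,\E Z^2$. Take $z$ from Lemma~\ref{lem:law} and put $u=2z/L$. The first two empirical moments of $z$ are within $O(\eta)$ of those of $Z$. By \eqref{eq:S},
\[
S_1(u)/n=4L^{-2}\big(L\,\E Z-2\,\E Z^2\big)+O(\eta),
\]
which is negative for small $\eta$.

\emph{The case $\beta>2$.} For $\rho\in(0,1)$, let $G_\rho$ be the projection of $G$ onto $[\rho,1/\rho]$. Then
\[
\sd([\rho,1/\rho]^n)/n\ge\E[2GG_\rho-G_\rho^2],
\]
and the right side tends to $1/2$ as $\rho\to0$. For a small fixed $\rho$, (F2) gives $z^0\in\ker A\cap[\rho,1/\rho]^n$.

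Next we use Kashin's theorem \cite{Kashin}: for some $\tau>0$, with high probability, every $q$ in the row space of $A$ satisfies $\|q\|_1\ge\tau\sqrt n\,\|q\|_2$. It follows from (F1) as well. Indeed, the row space has the law of the null space of an $(n-m)\times n$ Gaussian matrix. Unit vectors with $\|q\|_1\le\tau\sqrt n$ satisfy $\ip{g}{q}\le\|(|g|-R)_+\|_2+R\tau\sqrt n$. For large $R$ and small $\tau$ they thus form a set with $\sd\le n/4$.

By duality, the $\ell_\infty$ distance from $b_1$ to $\ker A$ equals
\[
\max\{q_1: q\in(\ker A)^\perp,\ \|q\|_1\le1\}\le1/(\tau\sqrt n).
\]
Let $z^1\in\ker A$ attain this distance, and put $u=\frac32\big(z^1+z^0/(\rho\tau\sqrt n)\big)$. Then $Au=0$, $u_1=\frac32+O(n^{-1/2})$, and $0\le u_i=O(n^{-1/2})$ uniformly in $i\ge2$. For $2<\beta<\infty$ and large $n$,
\[
\sum_iv_i^{\beta-1}w_i=-\tfrac32\big(\tfrac34\big)^{\beta-1}+o(1)+O(n^{1-\beta/2})<0.
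\]
For $\beta=\infty$, the only largest coordinate of $v$ is $v_1$, so $S_\infty(u)=w_1<0$.
\end{proof}

\subsection{Coherence at and below the convex threshold}

\begin{theorem}[Coherence]\label{thm:upper}
There is a constant $\delta_0<1/2$ with the following property. Assume {\bf (A1)}--{\bf (A2)} and one of the conditions
\[
\beta=1,\ \ \delta\ge0.4989;\qquad1<\beta\le2,\ \ \delta\ge\delta_0;\qquad2<\beta\le\infty,\ \ \delta>1/2.
\]
Then there are $c,p_0>0$, depending only on $\beta$ and $\delta$, such that with high probability
\begin{equation}\label{eq:upper}
(P_p^\beta)^\circ(x;\xo-x)\le-\big(cp-\|A^Te\|_{\beta^*}\big)\|x-\xo\|_\beta
\end{equation}
for all $x\in\X$, $p\in(0,p_0]$ and $e\in\R^m$. In particular, $P_p^\beta$ is coherent at $\xo$ whenever $0<p\le p_0$ and $\|A^Te\|_{\beta^*}<cp$.
\end{theorem}

\begin{proof}
In each case we find a deterministic set $C\subset[0,2]^n$, with $\limsup\sd(C)/n<\delta$, and a constant $c>0$ such that every nonzero $u\in[0,2]^n$ satisfies
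\begin{equation}\label{eq:dich}
S_\beta(u)\ge c\|u\|_\beta\qquad\text{or}\qquad\big(u\in C\ \text{ and }\ \|u\|_\beta\le24\|u\|_2^2\big).
\end{equation}
This suffices. By (F1), with high probability $\|Au\|_2^2\ge c'\|u\|_2^2$ on $C$, for some $c'>0$. Under the second alternative,
\[
\|Au\|_2^2+pS_\beta(u)\ge(c'/24-2p)\|u\|_\beta\ge cp\|u\|_\beta\qquad\text{for }p\le p_0:=\frac{c'}{24(c+2)}.
\]
Under the first alternative the same lower bound is immediate. H\"older's inequality and \eqref{eq:der} then give \eqref{eq:upper}.

\emph{The case $\beta>2$.} Take $C=[0,2]^n$, so that $\sd(C)=n/2$. If $\|u\|_\infty\le\frac12$, then $\frac23v\le w\le v$ and $v\ge\frac32u$. Every $q\in\partial\|\cdot\|_\beta(v)$ has $q_iv_i\ge0$ and $\ip{q}{v}=\|v\|_\beta$, so $S_\beta(u)\ge\|u\|_\beta$. If $\|u\|_\infty>\frac12$, then $\|u\|_\beta\le\|u\|_2\le2\|u\|_2^2$.

\emph{The case $1<\beta\le2$.} Take
\[
C=\{u\in[0,2]^n:\ \|(u-\tfrac14)_+\|_2\ge\tfrac15\|u\|_2\},
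\]
which does not depend on $\beta$. Given $u\neq0$, let $N=\{i:u_i>\frac12\}$. The term $v_i^{\beta-1}w_i=2u_i^\beta(2-u_i)^{\beta-1}(1-u_i)$ is at least $u_i^\beta$ for $i\notin N$, and at least $-2u_i^\beta$ for $i\in N$. If $\sum_Nu_i^\beta\le\frac16\|u\|_\beta^\beta$, then $v\ne0$ and \eqref{eq:S} gives
\[
S_\beta(u)\ge(2\|u\|_\beta)^{1-\beta}\cdot\tfrac12\|u\|_\beta^\beta\ge\tfrac14\|u\|_\beta.
\]
Otherwise $\|u\|_\beta>\frac12$, and $\|u\|_\beta\le2\|u\|_\beta^\beta\le12\sum_Nu_i^\beta\le24\|u\|_2^2$. The factors $u_i^{2-\beta}$ are at least as large on $N$ as off $N$, so also $\sum_Nu_i^2\ge\frac16\|u\|_2^2$. Since $u_i-\frac14\ge u_i/2$ on $N$ and $2\sqrt6<5$, we get $u\in C$.

It remains to bound $\sd(C)$. Let $z=su$ with $u\in C$ and $s\ge0$, and put $D=\|g_+-z\|_2$. As $z\ge0$,
\[
2\ip{g}{z}-\|z\|_2^2\le\|g_+\|_2^2-D^2.
\]
Fix $R>0$ with $25H_2(R)<\frac12$. If $s\le4R$, then $z\le8R$, so $D\ge\|(g-8R)_+\|_2$. If $s>4R$, then
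\[
\|(g-R)_+\|_2+D\ge\|(z-R)_+\|_2\ge\tfrac15\|z\|_2\ge\tfrac15(\|g_+\|_2-D),
\]
so $6D\ge\|g_+\|_2-5\|(g-R)_+\|_2$. By the law of large numbers there is an absolute constant $c''>0$ such that, with high probability, $D^2\ge c''n$ for all such $z$. Hence $\limsup\sd(C)/n\le\frac12-c''$, and we take $\delta_0=\frac12-c''/2$.

\emph{The case $\beta=1$.} For $\alpha\in(0,\frac12)$ take
\begin{equation}\label{eq:Calpha}
C=\{u\in[0,2]^n:\ \|u\|_2^2\ge(1-\alpha)\|u\|_1\}.
\end{equation}
By \eqref{eq:S}, the alternative \eqref{eq:dich} holds with $c=2\alpha$. Appendix~\ref{app:width} shows that $\limsup\sd(C)/n<0.4989$ for small $\alpha$.
\end{proof}

Mirror descent thus finds $\xo$ from every starting point at some ratios $\delta$ where the convex relaxation to the cube fails. The constraint qualification of \cite{JP} does not hold here, since every $\nabla h_i$ vanishes at the origin. We therefore give the short argument, which follows \cite{Zhou}.

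\begin{corollary}[Global Convergence]
Fix $A$, $e$ and $p$ such that \eqref{eq:upper} holds and $\|A^Te\|_{\beta^*}<cp$. Let $\Pi$ be the Euclidean projection onto $\X$, and let $X_k=\Pi(Y_k)$ and $Y_{k+1}=Y_k-\gamma_k\hat G_k$. Suppose that, given the past, $\hat G_k$ has uniformly bounded second moment and its mean is a Clarke subgradient of $P_p^\beta$ at $X_k$. If $\gamma_k>0$, $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$, then $X_k\to\xo$ almost surely, for every $Y_0$.
\end{corollary}

\begin{proof}
The function $F(Y)=\frac12\|Y-\xo\|_2^2-\frac12\|Y-\Pi(Y)\|_2^2$ has the $1$-Lipschitz gradient $\Pi(Y)-\xo$. It is at least $\frac12\|\Pi(Y)-\xo\|_2^2$, with equality when $\|\Pi(Y)-\xo\|_\infty<2$. By \eqref{eq:upper}, the conditional mean of $F(Y_{k+1})$ is at most $F(Y_k)-c_2\gamma_k\|X_k-\xo\|_\beta+O(\gamma_k^2)$, with $c_2>0$. By the Robbins--Siegmund theorem \cite{RS}, almost surely $F(Y_k)$ converges and $\sum\gamma_k\|X_k-\xo\|_\beta<\infty$. A subsequence of $X_k$ then tends to $\xo$, so the limit of $F(Y_k)$ is zero.
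\end{proof}

\subsection{The cost of differentiability outside the feasible set}

The penalty updates in \cite{JP} use $1<\beta<\infty$, so that the penalty is differentiable at infeasible points. This choice reduces the noise that coherence tolerates.

\begin{theorem}[Noise Tolerance]\label{thm:noise}
Assume {\bf (A1)}--{\bf (A2)}, and let $e\sim N(0,\sigma_n^2I_m)$ be independent of $A$, with $\sigma_n>0$. Put $r_n=n^{1-1/\beta}$ for $\beta>1$ and $r_n=\sqrt{\log n}$ for $\beta=1$. There are $K_1,K_2>0$, depending only on $\beta$ and $\delta$, for which the following hold with high probability.
\begin{enumerate}
\item If $\sigma_n\ge K_1/r_n$, then $P_p^\beta$ is not coherent at $\xo$ for any $p\ge0$.
\item If $\sigma_n\le K_2/r_n$ and $(\beta,\delta)$ is as in Theorem~\ref{thm:upper}, then $P_{p_0}^\beta$ is coherent at $\xo$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given $e$, the vector $\xi=A^Te$ has independent $N(0,\|e\|_2^2/m)$ coordinates. With high probability, both $\|\xi\|_{\beta^*}$ and $\|(-\xi)_+\|_{\beta^*}$ are therefore within constant factors of $\sigma_nr_n$. The second claim now follows from Theorem~\ref{thm:upper}.

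For the first claim, suppose that $P_p^\beta$ is coherent at $\xo$. Then $\xo$ is a minimizer, so the derivative at $\xo$ in any direction $-u$ with $u\ge0$ is nonnegative. This derivative is $\ip{\xi}{u}+2p\|u\|_\beta$, whence $\|(-\xi)_+\|_{\beta^*}\le2p$. With high probability some $\xi_j$ is negative and all columns of $A$ have squared norm at most $2$. At $u=2b_j$ we have $v=0$ and $S_\beta(u)=-4$. Coherence and \eqref{eq:der} give $4\|Ab_j\|_2^2+2\xi_j-4p>0$, so $p<2$. Thus $\|(-\xi)_+\|_{\beta^*}<4$, which fails with high probability if $K_1$ is large.
\end{proof}

The order $(\log n)^{-1/2}$ is that of the maximum-likelihood threshold for exact recovery; see \cite{Pap} for a polynomial-time detector at that threshold. For the Euclidean norm used in the experiment of \cite{JP}, coherence ends at order $n^{-1/2}$.

\section{Summary}

In Gaussian binary regression on the cube, with small noise, exact penalties can be variationally coherent at some ratios $\delta$ where unbiased convex penalties fail. The gain is limited. No choice of loss, admissible penalty or penalty parameter gives coherence at $\delta\le0.494$, while the $\ell_1$ penalty gives it at $\delta=0.4989$. Guarantees that rest on coherence of such penalties can therefore cover less than a third of the interval between the convex threshold and the AMP threshold.

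The lower bounds concern the hypothesis of the convergence theorems. They do not assert that mirror descent fails from a given starting point when the hypothesis fails. The optimal constant over admissible penalties, between $0.494$ and $0.4989$, is not determined here, and we have not tried to optimize $\delta_0$.

\appendix

\section{Proof of Lemma~\ref{lem:law}}\label{app:law}

Let $\nu_*$ be the law of $Z$, and let $W_2$ denote the quadratic Wasserstein distance.

\emph{Step 1: from weak closeness to closeness on intervals.} There is $\omega>0$ such that every probability measure $\nu$ on $[0,L]$ with
\begin{equation}\label{eq:two}
W_2(\nu,\nu_*)<\omega\qquad\text{and}\qquad\nu((0,L))\le\nu_*((0,L))
\end{equation}
satisfies $|\nu(I)-\nu_*(I)|\le\eta/2$ for all intervals $I$. To see this, let $\nu_j\to\nu_*$ weakly, with each $\nu_j$ satisfying the second condition. The sets $\{0\}$ and $\{L\}$ are closed, so the upper limits of their $\nu_j$-masses are at most their $\nu_*$-masses. The masses of $\{0\}$, $(0,L)$ and $\{L\}$ sum to one, so all three converge to the corresponding masses under $\nu_*$. The restrictions of $\nu_j$ to $(0,L)$ then converge weakly to that of $\nu_*$, which has no atoms. Their distribution functions therefore converge uniformly, which proves the claim.

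\emph{Step 2: a convex set of statistical dimension at least $(d-o(1))n$.} Write $\ip{\cdot}{\cdot}_n=\frac1n\ip{\cdot}{\cdot}$, with norm $|\cdot|_n$. Put $k=\lfloor\eps n\rfloor$ and $a=(1-\eps)\E Z+\eps\zeta>0$. Let $\nu_z$ be the empirical distribution of $z_{k+1},\dots,z_n$, and define the deterministic sets
\begin{align*}
B&=\{\zeta\}^k\times[0,L]^{n-k},\\
C&=\{z\in B:\ \ip{\one}{z}_n\ge a-n^{-1/4}\},\\
C'&=\{z\in C:\ W_2(\nu_z,\nu_*)\ge\omega\}.
\end{align*}
For large $n$, every $z\in C$ satisfies $a/2\le\ip{\one}{z}_n\le|z|_n\le L$. So $C$ is compact, convex and avoids the origin, and the cone it generates is closed and convex.

Let $\hat z$ be the Euclidean projection of $g+\theta\one$ onto $B$. Its last $n-k$ coordinates are independent copies of $Z$. Below, $o(1)$ denotes quantities that do not depend on $z$ and tend to zero in probability. The law of large numbers, the identity $\E[GZ]=\P(0<Z<L)$ and \eqref{eq:balance} give
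\begin{equation}\label{eq:lln}
\ip{g}{\hat z}_n=d+o(1),\quad|\hat z|_n^2=d+o(1),\quad\ip{\one}{\hat z}_n=a+o(1),\quad W_2(\nu_{\hat z},\nu_*)=o(1).
\end{equation}
By Chebyshev's inequality, $\hat z\in C$ with high probability. Using $\hat z$ in the definition of $\sd$ yields
\begin{equation}\label{eq:big}
\liminf\sd(C)/n\ge d.
\end{equation}

\emph{Step 3: the set $C'$ has smaller statistical dimension.} For $z\in C$, the projection inequality $\ip{g+\theta\one-\hat z}{z-\hat z}\le0$ and \eqref{eq:lln} give
\[
\ip{g}{z}_n\le\ip{\hat z}{z}_n+\big(\ip{g}{\hat z}_n-|\hat z|_n^2\big)+\theta\ip{\one}{\hat z-z}_n\le\ip{\hat z}{z}_n+o(1).
\]
Let $r(z)=\min_{s\ge0}|\hat z-sz|_n$. Since $\ip{\hat z}{z}\ge0$, it follows that
\begin{equation}\label{eq:ray}
\sup_{s\ge0}\big(2\ip{g}{sz}_n-|sz|_n^2\big)=\frac{(\ip{g}{z}_n)_+^2}{|z|_n^2}\le\frac{\ip{\hat z}{z}_n^2}{|z|_n^2}+o(1)=d-r(z)^2+o(1).
\end{equation}

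Let $s$ attain the minimum defining $r(z)$. If $s\ge1$, then
\[
r(z)\ge\ip{\one}{sz-\hat z}_n=(s-1)\ip{\one}{z}_n+\ip{\one}{z-\hat z}_n\ge(s-1)a/2-o(1).
\]
If $s<1$, then $\hat z_i-sz_i\ge(1-s)L$ whenever $\hat z_i=L$. With high probability such coordinates form a fraction at least $\chi:=\frac12(1-\eps)\P(Z=L)$ of all coordinates, and then $r(z)\ge(1-s)L\sqrt\chi$. In both cases
\[
|\hat z-z|_n\le r(z)+L|s-1|\le K_3\,r(z)+o(1),
\]
with a constant $K_3$ independent of $n$ and $z$. For $z\in C'$, coupling equal indices gives
\[
|\hat z-z|_n\ge\sqrt{1-\eps}\;W_2(\nu_z,\nu_{\hat z})\ge\sqrt{1-\eps}\;\omega-o(1).
\]
With $c_3=(1-\eps)\omega^2/K_3^2>0$, inequality \eqref{eq:ray} therefore yields
\begin{equation}\label{eq:smallset}
\limsup\sd(C')/n\le\max\{d-c_3,0\}.
\end{equation}

\emph{Step 4: passing to a vertex.} Choose $\delta'$ with $\max\{\delta,d-c_3\}<\delta'<d$. Append independent Gaussian rows to $A$ to obtain a matrix $A'$ with $m'=\lfloor\delta'n\rfloor$ rows, so that $\ker A'\subset\ker A$. By \eqref{eq:big}, \eqref{eq:smallset}, (F1) and (F2), outside an event of exponentially small probability $\ker A'$ meets $C$ and misses $C'$.

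Let $z$ be a vertex of the polytope $B\cap\ker A'$ that maximizes $\ip{\one}{z}$. Then $z\in C\setminus C'$, so $W_2(\nu_z,\nu_*)<\omega$. At a vertex, the columns of $A'$ indexed by $\{i>k:0<z_i<L\}$ are linearly independent. Hence
\[
\nu_z((0,L))\le\frac{m'}{n-k}\le\frac{d}{1-\eps}=\nu_*((0,L)).
\]
Thus $\nu_z$ satisfies \eqref{eq:two}. Step 1 and $k/n\to\eps$ complete the proof. \qed

\section{Derivation of the Bound $0.4989$}\label{app:width}

Let $C$ be the set \eqref{eq:Calpha}. Write a positive multiple of $u\in C$ as $z=Lu/2$, where now $L>0$ is arbitrary. Then $z\in[0,L]^n$ and $\sum_iz_i\le2\|z\|_2^2/((1-\alpha)L)$. Take $\theta\ge0$ such that $a=1-4\theta/((1-\alpha)L)$ is positive. Maximizing over each $z_i\in[0,L]$ gives
\[
2\ip{g}{z}-\|z\|_2^2\le\sum_i\big(2(g_i-\theta)z_i-az_i^2\big)\le\frac1a\sum_i\Big((g_i-\theta)_+^2-(g_i-\theta-aL)_+^2\Big).
\]
Note that $\theta+aL\le L-3\theta$. We divide the values of $L$ into six ranges and fix $\theta$ on each.

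\begin{center}
\begin{tabular}{lcccccc}
\toprule
$L$ & $(0,2.5]$ & $[2.5,2.53]$ & $[2.53,2.56]$ & $[2.56,2.62]$ & $[2.62,2.68]$ & $[2.68,\infty)$\\
\midrule
$\theta$ & $0$ & $0.01$ & $0.02$ & $0.04$ & $0.06$ & $0.06$\\
bound & $0.49881$ & $0.49886$ & $0.49882$ & $0.49887$ & $0.49839$ & $0.49858$\\
\bottomrule
\end{tabular}
\end{center}

On the first five ranges $L-3\theta\le2.5$, so the subtracted term is at least $(g_i-2.5)_+^2$. On the last range we drop it. The resulting summands are nonnegative, so we may replace $a$ by its value at the left endpoint $L_1$ of the range; on the first range $a=1$. Each range then gives a sum of independent identically distributed terms of finite variance that does not depend on $z$ or $L$. As $\alpha\to0$, the mean of one term tends to
\[
\frac{H_2(\theta)-H_2(2.5)}{1-4\theta/L_1},
\]
where the denominator is $1$ on the first range and $H_2(2.5)$ is omitted on the last. We have
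\[
H_2(2.5)=7.25\,(1-\Phi(2.5))-2.5\,\varphi(2.5)>0.001199,\qquad H_2(\theta)\le\tfrac12-\sqrt{2/\pi}\,\theta+\tfrac12\theta^2.
\]
The second inequality holds because $H_2''=2(1-\Phi)\le1$ on $[0,\infty)$. Substitution gives the upper bounds in the table. The expected maximum of the six sums exceeds the largest of their means by $O(\sqrt n)$. Hence $\limsup\sd(C)/n<0.4989$ for sufficiently small $\alpha$. \qed

\end{document}
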